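\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assu}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\GG}{\mathbb G}
\newcommand{\LL}{\mathbb L}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\mathrm d}
\newcommand{\ep}{\varepsilon}
\newcommand{\OO}{\mathrm O}
\newcommand{\oo}{\mathrm o}
\newcommand{\Op}{\mathrm O_\prec}
\newcommand{\Wh}{\widehat W}
\newcommand{\Dh}{\widehat D}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sE}{\mathsf E}
\newcommand{\sJ}{\mathsf J}
\newcommand{\sw}{\mathsf w}
\newcommand{\sv}{\mathfrak s}
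\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[How far from real is the spectrum of sensor fusion?]{How far from real is the spectrum of kernel-based sensor fusion under high dimensional noise?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nonparametric canonical correlation analysis (NCCA) and alternating diffusion (AD) fuse two sensors by multiplying kernel transition matrices. When the dimensions are comparable to the sample size $n$ and the larger signal-to-noise ratio is $n^\zeta$ with $\zeta<1$, Ding and Wu approximate the rescaled bulk eigenvalues by real numbers, with error $n^{(\zeta-1)/2}$. We determine how accurate a real approximation can be. For $1/2<\zeta<1$ and Gaussian noise, and when one dimension exceeds $n$ by a constant factor, we find the limiting distribution of the eigenvalues in the complex plane. Given the real part, the imaginary part is uniform on an explicit interval at the scale $n^{2\zeta-2}$. Unless a certain variance of the signal vanishes, all but $\oo(n)$ eigenvalues are therefore non-real, and no real approximation, even one that depends on the data, has error $\oo(n^{2\zeta-2})$. This variance is different for NCCA and AD, and we give common manifolds that separate the two algorithms in either direction.
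\end{abstract}
\maketitle

\section{Introduction}

Two sensors that record one system at the same times produce two aligned point clouds, and sensor fusion aims to extract what they share. When the shared structure is nonlinear, a popular approach is to build a random walk on each cloud and multiply the transition matrices. Nonparametric canonical correlation analysis (NCCA) \cite{MWL} and alternating diffusion (AD) \cite{LT} are of this type. Each random walk is reversible and has a real spectrum, but the product need not have one. The existing theory under high dimensional noise \cite{DW1,DW} nevertheless compares its eigenvalues with real numbers. In this paper we compute the imaginary parts, and thereby the limit of every result of that form.

We first recall the algorithms. Let $\{\mathbf x_i\}_{i=1}^n\subset\R^{p_1}$ and $\{\mathbf y_i\}_{i=1}^n\subset\R^{p_2}$ be the point clouds, and fix $\upsilon>0$. With the classic bandwidths $p_1$ and $p_2$, the affinity matrices are
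\[
\mathbf W_1(i,j)=e^{-\upsilon|\mathbf x_i-\mathbf x_j|^2/p_1},\qquad
\mathbf W_2(i,j)=e^{-\upsilon|\mathbf y_i-\mathbf y_j|^2/p_2}.
\]
Let $\mathbf D_k$ be the diagonal matrix of row sums of $\mathbf W_k$, and let $\mathbf A_k=\mathbf D_k^{-1}\mathbf W_k$. The NCCA and AD matrices are
\[
\mathbf N=\mathbf A_1\mathbf A_2^\top\qquad\text{and}\qquad\mathbf A=\mathbf A_1\mathbf A_2 .
\]

\subsection{Some related works}

For one sensor and pure noise, El Karoui \cite{EK} showed that the affinity matrix is close to a shifted Gram matrix plus a matrix of low rank. Ding and Wu \cite{DW1} treated two sensors under pure noise. They noted that the eigenvalues may be complex, and showed that the imaginary parts of a fixed number of edge eigenvalues are $\OO(n^{-1/9})$. The closest work to ours is their nonnull study \cite{DW}. There the signal-to-noise ratios (SNRs) are $n^{\zeta_1}$ and $n^{\zeta_2}$. For $\zeta_2\le\zeta_1<1$, Theorem 3.1 of \cite{DW} states that all but boundedly many eigenvalues of $n^2\mathbf N$ lie within $n^{(\zeta_1-1)/2+\oo(1)}$ of the quantiles of a free multiplicative convolution, and the same is stated for $n^2\mathbf A$. The argument compares these matrices with a product of two positive matrices \cite{DJ}, so the imaginary parts are absorbed in the error. Later work such as \cite{DSW} designs fusion algorithms that are robust to noise. We know of no earlier lower bound or limit law for the imaginary parts.

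On the random matrix side, small non-Hermitian perturbations of Hermitian matrices were studied by Fyodorov, Khoruzhenko and Sommers \cite{FKS} and by Efetov \cite{Ef}; see \cite{AB} for rigorous results on solvable ensembles. Their supersymmetric calculations feature a continuous family of saddle points whose degeneracy is lifted by the perturbation. We borrow this picture. A density that is constant in the vertical direction also occurs in the Brown measures computed by Hall and Ho \cite{HH}. In those models the perturbation is an independent Gaussian or semicircular object. Here it comes from the degree matrices, which are functions of the affinity matrices.

\subsection{An overview of our results}

Let $n^\zeta$ be the larger SNR, with $1/2<\zeta<1$. Theorem \ref{thm_law} shows that the eigenvalues of $n^2\mathbf N$ and $n^2\mathbf A$ asymptotically fill the region
\[
|\Im\lambda|\le n^{2\zeta-2}\,V\,b(\Re\lambda),
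\]
uniformly along each vertical segment. The profile $b$ is an explicit function of the subordination functions of the free convolution. The signal enters only through $V$. This is the variance of the \emph{sum} of the two normalized signal energies for NCCA, and of their \emph{difference} for AD.

Theorem \ref{thm_lower} is the resulting lower bound. The error $n^{-(1-\zeta)/2}$ of \cite{DW} cannot be improved to $\oo(n^{-2(1-\zeta)})$, even if the quantiles are replaced by arbitrary real functions of the data and any fixed proportion less than one of the eigenvalues is discarded.

We use Girko's Hermitization \cite{Gi,BC}, which meets two difficulties. First, the limiting equation for the resolvent has a whole arc of solutions. We identify the right one from an exact trace identity, which we evaluate by changing the signal of one sample. This needs the resolvent only up to $\oo(1)$, so it works for every $\zeta>1/2$, although the width $n^{2\zeta-2}$ is far below the error of the usual kernel expansion. Second, we need a bound on a smallest singular value, without independent entries and without adding noise. We obtain it from perturbations of the affinities that preserve every degree.

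\medskip
\noindent\textbf{Conventions.} The constants $c,C>0$ do not depend on $n$ and may change between lines. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and $\circ$ for the entrywise product. Matrix errors are in operator norm, and $\tr$ is the unnormalized trace. For $k\in\{1,2\}$ we put $\bar k=3-k$.

Section \ref{sec_frame} gives the model and background. Sections \ref{sec_law} and \ref{sec_lower} state the limit law and the lower bound. Section \ref{sec_proof} contains the proofs.

\section{Mathematical framework and background}\label{sec_frame}

\subsection{Mathematical framework}

Fix $\zeta\in(1/2,1)$ and put $\ep=n^{\zeta-1}$. The observations are
\[
\mathbf x_i=\mathbf u_{1i}+\mathbf z_{1i},\qquad \mathbf y_i=\mathbf u_{2i}+\mathbf z_{2i}.
\]

\begin{assu}\label{assu}
\begin{enumerate}
\item[(i)] The pairs $(\mathbf u_{1i},\mathbf u_{2i})$ are i.i.d.\ and centered. The vector $\mathbf u_{ki}$ is supported on the first $d_k$ coordinates, with $d_k$ fixed, and $\E|\mathbf u_{ki}|^q\le C_qn^{q\zeta/2}$ for all $q\geq1$.
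\item[(ii)] The vectors $\mathbf z_{ki}\sim\mathcal N(0,I_{p_k})$ are independent of each other and of the signals.
\item[(iii)] $n/p_k\to c_k\in(0,\infty)$, and $\min\{c_1,c_2\}<1$.
\item[(iv)] The following limits exist:
\[
V_\pm=\lim_{n\to\infty}\ep^{-2}\operatorname{Var}\Big(\frac{|\mathbf u_{1i}|^2}{p_1}\pm\frac{|\mathbf u_{2i}|^2}{p_2}\Big).
\]
\end{enumerate}
\end{assu}

The dependence between the two signals is arbitrary, so the common manifold model of \cite{DW} is included. The SNRs may have different orders. Condition (iv) always holds along a subsequence.

\subsection{Some random matrix theory background}

An event holds \emph{with high probability} if, for every $D$, it fails with probability at most $n^{-D}$ for large $n$. We write $X\prec Y$, or $X=\Op(Y)$, if $|X|\le n^\delta Y$ with high probability for every $\delta>0$, uniformly in the indices \cite{EY}.

Let $\theta$ be uniform on a unit sphere of dimension comparable to $n$, and let $\theta'$ be either $\theta$ or an independent vector of this kind. For a deterministic complex matrix $M$, the Hanson--Wright inequality \cite{RV2} gives
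\begin{equation}\label{eq_HW}
|\theta^\top M\theta'-\E\,\theta^\top M\theta'|\prec n^{-1}\|M\|_F,\qquad |M\theta'|\prec n^{-1/2}\|M\|_F .
\end{equation}
We also use three standard facts on Wishart matrices $Z^\top Z/p$, where $Z$ is $p\times n$. With high probability their norms are bounded, and if $\lim n/p<1$ so are the norms of their inverses. Independent ones are asymptotically free \cite{MS}.

\subsection{Free multiplicative convolution}

Put
\[
\beta=2\upsilon,\qquad \vartheta=e^\beta-1-\beta>\beta^2/2 .
\]
Let $\mu_k$ be the limiting spectral law of $\vartheta+\beta Z^\top Z/p_k$. It is a shifted Marchenko--Pastur law, with $R$-transform $g\mapsto\vartheta+\beta/(1-c_k\beta g)$. Let $\mu=\mu_1\boxtimes\mu_2$, the limiting bulk law in \cite{DW}. By (iii), $\mu$ is supported in $(\vartheta^2,\infty)$ and one of the $\mu_k$ has no atoms. Hence $\mu$ has a continuous density $\rho$ \cite[Theorems 3.1 and 3.2]{Ji}. We call $\mathcal B=\{\rho>0\}$ the bulk.

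Write $s_\nu(z)=\int(x-z)^{-1}\nu(\dd x)$ and $M_\nu=zs_\nu/(1+zs_\nu)$. The subordination functions $\Omega_1,\Omega_2$ are analytic on the upper half plane and satisfy $M_{\mu_k}(\Omega_k(z))=M_\mu(z)$ \cite[Proposition 2.5]{Ji}. Using their boundary values, define
\begin{equation}\label{eq_b}
b(x)=\upsilon^2x\,\frac{\Im\Omega_1(x)\,\Im\Omega_2(x)}{\Im\big(\Omega_1(x)\Omega_2(x)\big)},\qquad x\in\mathcal B .
\end{equation}
Lemma \ref{lem_scalar} shows that $0<b(x)<\infty$.

\section{Main results (I)--the spectrum in the complex plane}\label{sec_law}

From now on, either $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $n^2\mathbf N$ and $V=V_+$, or they are the eigenvalues of $n^2\mathbf A$ and $V=V_-$.

\begin{thm}\label{thm_law}
Suppose Assumption \ref{assu} holds. Let $\mathsf X$ have law $\mu$, and let $\mathsf U$ be independent of $\mathsf X$ and uniform on $[-1,1]$. Then, weakly in probability,
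\[
\frac1n\sum_{j=1}^n\delta_{(\Re\lambda_j,\;n^{2-2\zeta}\Im\lambda_j)}\longrightarrow\operatorname{Law}\big(\mathsf X,\;V\,b(\mathsf X)\,\mathsf U\big).
\]
\end{thm}

The scale has a simple explanation. A sample with a large signal is farther from the other samples, so its degree is smaller by a relative amount of order $\ep$. Both fusion matrices are similar to $P^{-1}\mathbf W_1Q^{-1}\mathbf W_2$, with $(P,Q)=(\mathbf D_1\mathbf D_2,I)$ for NCCA and $(P,Q)=(\mathbf D_1,\mathbf D_2)$ for AD. If $P$ were a multiple of $Q$, this would be a product of two positive definite matrices, with real spectrum. The fluctuations of $P/Q$ break this symmetry, and their effect is of second order.

\begin{rem}\label{rem_half}
At $\zeta=1/2$ the width $n^{2\zeta-2}$ equals the mean spacing $n^{-1}$ of the real parts. This exponent is a true threshold. Suppose the moment bound in (i) holds with exponent $1/2$, as it does for all smaller SNRs and for pure noise. For $\delta\in(0,1)$, Theorem \ref{thm_law} then applies with $\zeta=(1+\delta)/2$ and $V=0$. Hence $|\Im\lambda_j|\le n^{-1+\delta}$ for all but $\oo(n)$ indices, in probability.
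\end{rem}

\section{Main results (II)--a lower bound for real approximations}\label{sec_lower}

\begin{thm}\label{thm_lower}
Suppose Assumption \ref{assu} holds and $V>0$. For every $t\ge0$, in probability,
\begin{equation}\label{eq_lower}
\min_{\gamma\in\R^n}\frac1n\#\big\{j:|\lambda_j-\gamma_j|>t\,n^{2\zeta-2}\big\}\longrightarrow\int\Big(1-\frac{t}{Vb(x)}\Big)_+\mu(\dd x).
\end{equation}
In particular, the proportion of real eigenvalues tends to zero. Moreover, for every $\delta>0$ there is $t>0$ such that, with probability tending to one, every $\gamma\in\R^n$ satisfies $|\lambda_j-\gamma_j|>t\,n^{2\zeta-2}$ for at least $(1-\delta)n$ indices.
\end{thm}

The minimum is taken after the data are observed. So the bound covers corrected quantiles, the eigenvalues of any symmetric surrogate matrix, and any ordering of the $\lambda_j$.

\begin{exa}
Take $d_1=d_2=1$ and $\mathbf u_{1i}=\mathbf u_{2i}=n^{\zeta/2}\xi_i$, with $\xi_i$ standard Gaussian and $c_1,c_2<1$. This is an instance of \cite[Theorem 3.1]{DW} with $\zeta_1=\zeta_2=\zeta$. Here $V_\pm=2(c_1\pm c_2)^2$. The lower bound always applies to NCCA, and it applies to AD when $c_1\ne c_2$. When $c_1=c_2$, the typical imaginary part is of order $n^{2\zeta-2}$ for NCCA and is $\oo(n^{2\zeta-2})$ for AD.
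\end{exa}

\begin{exa}
Let the common manifold be a circle with uniform angle $\phi$, seen as the two ellipses $n^{\zeta/2}(\cos\phi,2\sin\phi)$ and $n^{\zeta/2}(2\cos\phi,\sin\phi)$. Let $c_1=c_2<1$. Then $V_+=0$ and $V_-=9c_1^2/2$, so the roles of the two algorithms are reversed.
\end{exa}

\begin{rem}
The minimum in \eqref{eq_lower} is attained by the real parts. We do not claim that a deterministic sequence attains the same order. The theorems concern proportions of eigenvalues and say nothing about the outliers. We also leave open the case $c_1,c_2\ge1$, to which our proof of Lemma \ref{lem_smin} does not apply.
\end{rem}

\section{Proof of main theorems}\label{sec_proof}

Throughout, $\eta_*=\ep^{3/2}n^{-1/4}$. Since $\zeta>1/2$, for some $c>0$,
\begin{equation}\label{eq_scales}
n^{-1+c}\le \ep n^{-1/2}\le n^{-c}\eta_*\le n^{-2c}\ep^2 .
\end{equation}

\subsection{Some technical lemmas}

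Let $p_k'=p_k-d_k$. Write $p_1^{-1/2}\mathbf x_i=(a_{1i},r_{1i}\theta_{1i})$, where $a_{1i}\in\R^{d_1}$, $r_{1i}>0$ and $\theta_{1i}$ is a unit vector in $\R^{p_1'}$. Do the same for $\mathbf y_i$. We call $\ell_i=(a_{1i},r_{1i},a_{2i},r_{2i})$ the \emph{label} of sample $i$. The directions $\theta_{ki}$ are uniform, independent, and independent of the labels. We drop the index $k$ when discussing one sensor. Then $\E a_i=0$, and in every $L^q$ we have $|a_i|^2=\OO(\ep)$ and $r_i-1=\OO(n^{-1/2})$.

Let $\Theta$ have columns $\theta_i$, and put $S=\Theta^\top\Theta$ and $T=\vartheta+\beta S$. If $Z$ holds the last $p'$ noise coordinates, then $S=Z^\top Z/p+\Op(n^{-1/2})$. Also $S_{ij}\prec n^{-1/2}$ for $i\neq j$. Set $\Wh=e^\beta\mathbf W$ and $\Dh=e^\beta\mathbf D/n$. With $\Delta_i=e^{-\upsilon(|a_i|^2+r_i^2-1)}$ and $\Delta=\diag(\Delta_i)$, we have exactly
\[
\Wh=F+H,\qquad F_{ij}=\Delta_i\Delta_je^{\beta a_i\cdot a_j},\qquad H_{ij}=F_{ij}\big(e^{\beta r_ir_jS_{ij}}-1\big).
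\]
The first lemma is a variant of the expansions in \cite{EK,DW}.

\begin{lem}\label{lem_kernel}
\begin{enumerate}
\item[(a)] Let $\mathcal V\subset\R^n$ consist of the vectors $(f(a_i))_i$, where $f$ is a polynomial of degree at most $\lceil3/(1-\zeta)\rceil$. Up to $\Op(n^{-2})$, $F$ is a matrix with range in $\Delta\mathcal V$, and hence of bounded rank.
\item[(b)] $H=T+\frac{\beta^2}2(S\circ S-I)+\Op(\ep)$ and $\|S\circ S-I\|_F\prec1$. With high probability $\Wh\succeq cI$. With probability tending to one, $\|S\circ S-I-\mathbf 1\mathbf 1^\top/p'\|\le n^{-1/8}$.
\item[(c)] $\Dh_{ii}=\mathsf d_i+\Op(\ep n^{-1/2})$, where $\mathsf d_i>0$ is a function of $\ell_i$ and, in every $L^q$,
\[
\mathsf d_i=1-\upsilon\big(|a_i|^2+\E|a_i|^2\big)+\OO(\ep^2+n^{-1/2}).
\]
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) follows by truncating the Taylor series of $e^{\beta a_i\cdot a_j}$.

For (b), put $f_{ij}=r_ir_jF_{ij}$. For $i\ne j$,
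\[
H_{ij}=\beta f_{ij}S_{ij}+\tfrac{\beta^2}2S_{ij}^2+\Op(\ep/n),
\]
while $H_{ii}=\vartheta+\beta f_{ii}+\Op(n^{-1/2})$. The matrix $(e^{\beta a_i\cdot a_j}-1)_{ij}$ is positive semidefinite with diagonal $\Op(\ep)$. By Schur's inequality, its entrywise product with $S$ has norm $\Op(\ep)$. As $r_i\Delta_i=1+\Op(\ep)$, we get $(f_{ij}S_{ij})_{ij}=S+\Op(\ep)$. This proves the expansion. The Frobenius bound follows entrywise. Since $F$, $S$ and $S\circ S$ are positive semidefinite, $\Wh\succeq(\vartheta-\beta^2/2-\oo(1))I$.

Let $K_{ij}=S_{ij}^2-1/p'$ for $i\ne j$, and $K_{ii}=0$. For distinct $i,j,l$, averaging over $\theta_j$ turns $K_{ij}K_{jl}$ into $2K_{il}/(p'(p'+2))$. So a term of $\E\tr K^4$ with four distinct indices is $\OO(n^{-6})$. Each of the other $\OO(n^3)$ terms is $\OO(n^{-4})$. Thus $\E\tr K^4=\OO(n^{-1})$, and Markov's inequality finishes (b).

For (c) and $i\ne j$, Taylor's formula gives $\Wh_{ij}=1-\upsilon|a_i-a_j|^2+\OO(\ep^2+n^{-1/2})$ in every $L^q$. Let $\mathsf d_i$ be the expectation of $\Wh_{ij}$ given sample $i$. By rotation invariance it depends only on $\ell_i$, and it has the stated expansion. Given sample $i$, the variables $\Wh_{ij}-\mathsf d_i$, $j\ne i$, are independent and centered. They are $\OO(\ep)$ in every $L^q$, so their average is $\OO(\ep n^{-1/2})$ in every $L^q$ by the Marcinkiewicz--Zygmund inequality. The diagonal entry contributes $\OO(1/n)$.
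\end{proof}

We now linearize the eigenvalue problem. Put
\[
(P,Q)=(\mathsf c\Dh_1\Dh_2,\ \mathsf c^{-1}I)\ \text{ for NCCA},\qquad (P,Q)=(\mathsf c\Dh_1,\ \mathsf c^{-1}\Dh_2)\ \text{ for AD}.
\]
Define $P^\circ,Q^\circ$ in the same way with $\diag(\mathsf d_{ki})_i$ in place of $\Dh_k$. The deterministic number $\mathsf c=1+\OO(\ep)$ is chosen so that $\E P^\circ_{ii}=\E Q^\circ_{ii}$. For $z=w^2$ with $\Re w>0$, let
\[
L=\begin{pmatrix}\Wh_1&-wP\\-wQ&\Wh_2\end{pmatrix},\qquad
L^\circ=\begin{pmatrix}H_1&-wP^\circ\\-wQ^\circ&H_2\end{pmatrix}.
\]
The matrix $P^{-1}\Wh_1Q^{-1}\Wh_2$ is similar to $n^2\mathbf N$ in the first case and equals $n^2\mathbf A$ in the second. Hence
\begin{equation}\label{eq_det}
\det L=\det(PQ)\prod_j(\lambda_j-z).
\end{equation}
Let $\chi_i=(P^\circ_{ii}+Q^\circ_{ii})/2$ and $\kappa_i=(P^\circ_{ii}-Q^\circ_{ii})/2$. These are functions of $\ell_i$. Since $|a_{ki}|^2=|\mathbf u_{ki}|^2/p_k+\oo(\ep)$ in $L^2$, Lemma \ref{lem_kernel}(c) gives
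\begin{equation}\label{eq_kappa}
|\chi_i-1|+|\kappa_i|=\OO(\ep)\text{ in every }L^q,\qquad \E\kappa_i=0,\qquad \ep^{-2}\E\kappa_i^2\to\upsilon^2V/4 .
\end{equation}

\subsection{The limiting equation}

Let $m=(m_{kl})_{k,l=1}^2$. Its entries, and the parameters $\sw,\mathsf e$, are either all scalars or all $2\times2$ matrices. Define
\[
\Psi(m;\sw,\mathsf e)=\begin{pmatrix}\omega_1&-\sw\\-\sw&\omega_2\end{pmatrix},\qquad
\omega_k=\vartheta+\beta-\mathsf e-c_k\beta\big(1+\sw m_{\bar kk}+(\mathsf e-\vartheta)m_{kk}\big).
\]
Let $t_1,t_2$ be free elements with laws $\mu_1,\mu_2$ under a trace $\tau$, and put
\[
\mathfrak m(w,\eta)=(\mathrm{id}\otimes\tau)\begin{pmatrix}t_1-\ii\eta&-w\\-w&t_2-\ii\eta\end{pmatrix}^{-1}.
\]
This is defined on the convex set $\mathcal Q$ where $\Re w>0$, $\Im w\ge0$, $\eta\ge0$ and $\Im w+\eta>0$. Indeed, there the matrix divided by $w$ has a strictly negative imaginary part. We have
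\begin{equation}\label{eq_dyson}
\Psi(\mathfrak m;w,\ii\eta)\,\mathfrak m=I .
\end{equation}
For large $\eta$ this is a rearrangement of the additivity of the operator-valued $R$-transform \cite[Chapters 9 and 10]{MS}, by which $\mathfrak m^{-1}$ has off-diagonal entries $-w$ and diagonal entries $\vartheta+\beta/(1+c_k\beta\mathfrak m_{kk})-\ii\eta$. It extends to $\mathcal Q$ by analyticity. Block inversion gives $\mathfrak m_{12}(w,0)=ws_\mu(w^2)$.

\begin{lem}\label{lem_scalar}
Let $x\in\mathcal B$ and $w_0=\sqrt x$. The equation $\Psi(m;w_0,0)m=I$ has finitely many solutions with scalar entries. As $(w,\eta)\to(w_0,0)$ in $\mathcal Q$, $\mathfrak m$ converges to one of them, $\sA+\ii\sB$. Here $\sA$ and $\sB$ are real symmetric, $\sB$ is positive definite, and
\begin{equation}\label{eq_B}
\sB_{12}=\pi w_0\rho(x),\qquad \upsilon^2x\det\sB=\pi\rho(x)b(x).
\end{equation}
\end{lem}

\begin{proof}
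A scalar solution of $\Psi(m;w,0)m=I$ is symmetric. With $q=1+wm_{12}=\omega_km_{kk}$, it satisfies
\begin{equation}\label{eq_mp}
(\omega_k-\vartheta)(1+c_k\beta m_{kk})=\beta,\qquad m_{kk}=\omega_{\bar k}(q-1)/w^2 .
\end{equation}
Multiplying by $\omega_k$ gives
\[
(\omega_k-\vartheta)(\omega_k+c_k\beta q)=\beta\omega_k,\qquad \omega_1\omega_2(q-1)=w^2q .
\]
So $m$ is bounded when $q$ is. Suppose $q\to\infty$ along solutions with $w\to w_0$. Along a subsequence each $\omega_k$ tends to $\vartheta$ or to $\infty$, while $\omega_1\omega_2\to x$. This forces $x=\vartheta^2$, which is excluded. Hence the solutions are uniformly bounded for $w$ near $w_0$. A bounded complex algebraic set is finite, which proves the first claim.

The cluster set of $\mathfrak m$ at $(w_0,0)$, in the one-point compactification, is connected because $\mathcal Q$ is convex. It contains a finite point, as we see by taking $\eta=0$. By \eqref{eq_dyson}, its finite points are solutions. It is therefore a single point $m=\sA+\ii\sB$. Approaching with $w=w_0$ shows $\sB\succeq0$. Approaching with $\eta=0$ gives $\sB_{12}=\pi w_0\rho(x)>0$.

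If $\omega_k$ were real, then $m_{kk}$ and $q$ would be real by \eqref{eq_mp}, contrary to $\sB_{12}>0$. Thus $\sB=-m\diag(\Im\omega_1,\Im\omega_2)m^*$ is invertible. Since $s=\det m=(\omega_1\omega_2-x)^{-1}=m_{12}/w_0$, we obtain
\[
\det\sB=|s|^2\Im\omega_1\Im\omega_2,\qquad \pi\rho(x)=-|s|^2\Im(\omega_1\omega_2).
\]
This gives \eqref{eq_B} once we know that $\Omega_k=z/\omega_{\bar k}$ at $\eta=0$. For large $z$, $\mathfrak m_{kk}$ is the small solution of the Marchenko--Pastur equation
\[
1/\mathfrak m_{kk}=\vartheta+\beta/(1+c_k\beta\mathfrak m_{kk})-z/\omega_{\bar k}.
\]
So $\mathfrak m_{kk}=s_{\mu_k}(z/\omega_{\bar k})$, and $M_{\mu_k}(z/\omega_{\bar k})=1-1/q=M_\mu(z)$. As $M_{\mu_k}$ is injective near infinity, $\Omega_k\omega_{\bar k}=z$ there, and hence everywhere by analyticity.
\end{proof}

We use the matrices
\[
\sigma_1=\sE=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
\ii\sigma_2=\sJ=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad
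\sigma_3=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
\]
In tensor products, $\sE$ and $\sJ$ act on the sensor index $k$, and the $\sigma$'s act inside the entries $m_{kl}$. Define the arc $\mathcal C_x=\{m_\psi:0\le\psi\le\pi\}$ by
\[
m_\psi=\sA\otimes I+\ii\sB\otimes\Gamma_\psi,\qquad \Gamma_\psi=\sigma_3\cos\psi+\sigma_1\sin\psi .
\]
Call $m$ \emph{admissible} if $m_{11}+m_{22}=\left(\begin{smallmatrix}\mathsf a&\ii\gamma\\ \ii\gamma&\bar{\mathsf a}\end{smallmatrix}\right)$ for some $\mathsf a\in\mathbb C$ and $\gamma\ge0$.

\begin{lem}\label{lem_arc}
For $x\in\mathcal B$ there is $\delta_0>0$ such that every admissible solution of $\Psi(m;w_0,0)m=I$ within distance $\delta_0$ of $\mathcal C_x$ belongs to $\mathcal C_x$.
\end{lem}

\begin{proof}
From $\Psi m=m\Psi=I$ we get
\[
\omega_1m_{11}=1+w_0m_{21},\qquad m_{11}\omega_1=1+w_0m_{12},\qquad \omega_1m_{12}=w_0m_{22}.
\]
The first relation and the definition of $\omega_1$ give $(\omega_1-\vartheta)(1+c_1\beta m_{11})=\beta$. Hence $\omega_1$, and then all entries of $m$, are polynomials in $m_{11}$. Near $m_\psi$, the matrix $m_{11}$ has two distinct eigenvalues, and its spectral projections $\Pi_\pm$ are near $(I\pm\Gamma_\psi)/2$. Therefore $m=m^+\otimes\Pi_++m^-\otimes\Pi_-$, where $m^\pm$ are scalar solutions near $\sA\pm\ii\sB$. By finiteness, $m^\pm=\sA\pm\ii\sB$ if $\delta_0$ is small.

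So $m=\sA\otimes I+\ii\sB\otimes\Gamma$ with $\Gamma^2=I$ and $\tr\Gamma=0$. Since $\tr\sB>0$, admissibility makes $\Gamma_{11}$ real and $\Gamma_{12}=\Gamma_{21}\ge0$. Thus $m\in\mathcal C_x$.
\end{proof}

\subsection{A local law}

For $\eta>0$, let
\[
\LL=\begin{pmatrix}L^\circ&-\ii\eta\\-\ii\eta&L^{\circ*}\end{pmatrix},\qquad
\GG=\LL^{-1}=\begin{pmatrix}X&\ii Y\\ \ii Y'&X^*\end{pmatrix}.
\]
Here $Y=\eta(L^{\circ*}L^\circ+\eta^2)^{-1}$, $Y'=\eta(L^\circ L^{\circ*}+\eta^2)^{-1}$ and $X=\eta^{-1}YL^{\circ*}$. The singular values of $\GG$ are $(\sv_j^2+\eta^2)^{-1/2}$, each taken twice, where $\sv_j=\sv_j(L^\circ)$ are those of $L^\circ$.

We regard $\LL$ and $\GG$ as matrices indexed by pairs (sensor, sample), with $2\times2$ entries. We write $\GG_{kl}$ for the sensor blocks, and $\langle\cdot\rangle$ for the normalized trace over the sample index only. The $4\times4$ block of $\LL$ at two samples $i\ne j$ is $\diag(H_k(i,j))_k\otimes I$. With $\sw=\diag(w,\bar w)$, its diagonal block at sample $i$ is
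\begin{equation}\label{eq_Ai}
\mathcal A_i=\diag(H_k(i,i))_k\otimes I-\ii\eta I\otimes\sigma_1-\chi_i\sE\otimes\sw-\kappa_i\sJ\otimes\sw\sigma_3 .
\end{equation}
Let $g_i$ be the diagonal block of $\GG$ at sample $i$. From now on $m=n^{-1}\sum_ig_i$. It is admissible because $\tr Y=\tr Y'\ge0$.

Let $\GG^{(i)}$ be the inverse of $\LL$ with sample $i$ removed, padded with zeros. Let $\mathbf e_i$ and $\mathbf h_i$ be the $i$-th block columns of the identity and of the off-diagonal part of $\LL$. The Schur complement formulas read
\begin{equation}\label{eq_schur}
g_i^{-1}=\mathcal A_i-\mathbf h_i^\top\GG^{(i)}\mathbf h_i,\qquad
\GG-\GG^{(i)}=(\mathbf e_i-\GG^{(i)}\mathbf h_i)\,g_i\,(\mathbf e_i^\top-\mathbf h_i^\top\GG^{(i)}).
\end{equation}

Given $i$, a \emph{test vector} for sensor $k$ with \emph{weight} $f$ is a vector
\[
h=\beta f\,\Theta_k^\top\theta_{ki}+e,
\]
with its $i$-th coordinate ignored. Here $f$ is a diagonal matrix depending only on the labels, $\|f\|\prec1$ and $|e|\prec n^{-1/2}$. The $i$-th column of $H_k$ is a test vector with weight $\diag(f_{ij})_j=I+\Op(\ep)$.

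Fix $K$, and let $\mathcal E(w,\eta)$ be the event that $\max_i\|g_i(w,\eta')\|\le K$ for all $\eta'\ge\eta$. Put $c_{kn}=n/p_k'$, and let $\Psi_n$ be $\Psi$ with $c_{kn}$ in place of $c_k$.

\begin{lem}\label{lem_cavity}
Let $w$ be bounded and $\eta_*\le\eta\le1$. On $\mathcal E(w,\eta)$,
\begin{equation}\label{eq_count}
\#\{j:\sv_j(L^\circ)\le\eta'\}\le4Kn\eta'\qquad\text{for all }\eta'\ge\eta .
\end{equation}
On the same event, test vectors $h,h'$ for sensors $k,l$, with weights $f,f'$, satisfy
\begin{gather}
\|\GG^{(i)}_{lk}h\|+\|h^\top\GG^{(i)}_{kl}\|\prec\eta^{-1/2},\label{eq_vec}\\
h^\top\GG^{(i)}_{kl}h'=\delta_{kl}\,c_{kn}\beta\,\langle f'(H_k-\vartheta)f\,\GG_{kk}\rangle+\Op(n^{-c}),\label{eq_bil}
\end{gather}
and we have
\begin{equation}\label{eq_self}
\max_i\|g_i-m\|+\|\Psi_n(m;\sw,\ii\eta\sigma_1)m-I\|\prec n^{-c}.
\end{equation}
\end{lem}

\begin{proof}
At each scale $\eta'\ge\eta$ we have $\tr Y\le2Kn$, which gives \eqref{eq_count}. Summing over singular values yields
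\begin{equation}\label{eq_norms}
\|\GG\|_F^2\le Cn/\eta,\qquad \|\GG\|_1\le Cn\log n .
\end{equation}
The difference $\GG-\GG^{(i)}$ has rank at most four and norm at most $2/\eta$. So \eqref{eq_norms} holds for $\GG^{(i)}$ too.

Condition on everything except $\theta_{1i}$ and $\theta_{2i}$. The matrices $\GG^{(i)}_{lk}f\Theta_k^\top$ and $\Theta_kf\GG^{(i)}_{kl}f'\Theta_l^\top$ are then fixed. We apply \eqref{eq_HW} to them and afterwards use \eqref{eq_norms}. Together with $\|\GG^{(i)}\|\,|e|\prec n^{-1/2}\eta^{-1}\le\eta^{-1/2}$, this gives \eqref{eq_vec}, the two bounds being proved alike. It also gives
\[
h^\top\GG^{(i)}_{kl}h'=\delta_{kl}\,c_{kn}\beta\,\langle f'\beta S_kf\,\GG^{(i)}_{kk}\rangle+\Op\big((n\eta)^{-1/2}\big).
\]
Replacing $\GG^{(i)}$ by $\GG$ costs $\Op(1/(n\eta))$. By Lemma \ref{lem_kernel}(b), replacing $\beta S_k$ by $H_k-\vartheta$ costs $\Op(\ep\|\GG\|_1/n+\|\GG\|_F/n)$. This proves \eqref{eq_bil}.

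The diagonal entries of $\LL\GG=I$ give
\begin{equation}\label{eq_row}
\big((H_k-\vartheta)\GG_{kk}\big)_{jj}=1+\sw(g_j)_{\bar kk}+(\ii\eta\sigma_1-\vartheta)(g_j)_{kk}+\Op(\ep).
\end{equation}
Now insert \eqref{eq_bil} and \eqref{eq_row} into \eqref{eq_schur}. The weights may be replaced by $I$ thanks to \eqref{eq_norms}, and $H_k(i,i)=\vartheta+\beta+\Op(n^{-1/2})$. We obtain
\[
g_i^{-1}=\Psi_n(m;\sw,\ii\eta\sigma_1)+\Op(n^{-c}).
\]
The main term does not depend on $i$, and $\|g_i\|\le K$. So \eqref{eq_self} follows.
\end{proof}

With high probability, the quantities in \eqref{eq_self} are $n^C$-Lipschitz in $(w,\eta)$. A union bound over a net therefore makes \eqref{eq_self} valid simultaneously for all $(w,\eta)$ at which $\mathcal E(w,\eta)$ holds. This allows the usual continuity argument \cite{EY}.

\begin{lem}\label{lem_local}
Let $x\in\mathcal B$ and $\delta>0$. There is $\eta_0>0$ such that, with high probability,
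\[
\max_i\dist(g_i,\mathcal C_x)<2\delta\qquad\text{for all }|w-w_0|\le\eta_0^3,\quad\eta_*\le\eta\le\eta_0 .
\]
Consequently, for compact $\mathcal I\subset\mathcal B$ there is $K$ such that, with high probability, $\mathcal E(w,\eta_*)$ holds for all $w^2$ in a fixed complex neighborhood of $\mathcal I$.
\end{lem}

\begin{proof}
We may assume $3\delta\le\delta_0$. By Lemma \ref{lem_arc} and compactness, there is $\delta'>0$ such that
\begin{equation}\label{eq_gap}
\|\Psi(m;w_0,0)m-I\|\ge\delta'\quad\text{for admissible $m$ with }\delta\le\dist(m,\mathcal C_x)\le3\delta .
\end{equation}

First take $w=w_0$ and a fixed $\eta=\eta_0$. Replacing $(H_k,\chi_i,\kappa_i)$ by $(T_k,1,0)$ changes $\LL$ by $\oo(\sqrt n)$ in Frobenius norm. By asymptotic freeness, in probability,
\[
m\longrightarrow\mathfrak m(w_0,\eta_0)\otimes\frac{I+\sigma_1}2+\overline{\mathfrak m(w_0,\eta_0)}\otimes\frac{I-\sigma_1}2 .
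\]
Resampling one sample changes $\LL$ by a matrix of bounded rank, and so changes $m$ by $\OO(1/(n\eta_0))$. By McDiarmid's inequality, $m$ is within any fixed distance of this limit with high probability. By Lemma \ref{lem_scalar}, the limit tends to $m_{\pi/2}$ as $\eta_0\to0$. Moving $w$ by at most $\eta_0^3$ changes $m$ by $\OO(\eta_0)$. We take $K\geq1/\eta_0$, so that $\mathcal E(w,\eta_0)$ always holds. With \eqref{eq_self}, this proves the claim at $\eta=\eta_0$ when $\eta_0$ is small.

Suppose the claim fails for some $w$, and let $\eta$ be the largest value at which it fails. There $\max_i\dist(g_i,\mathcal C_x)=2\delta$, and $\mathcal E(w,\eta)$ holds if $K$ is large. By \eqref{eq_self},
\[
\dist(m,\mathcal C_x)=2\delta+\oo(1),\qquad \|\Psi(m;w_0,0)m-I\|\le C\eta_0+\oo(1),
\]
where $C$ does not depend on $\eta_0$. This contradicts \eqref{eq_gap} for small $\eta_0$. The last assertion follows by a finite covering of $\mathcal I$.
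\end{proof}

\subsection{Identifying the point on the arc}

\begin{lem}\label{lem_angle}
Fix $x\in\mathcal B$, $t\ge0$ and $\alpha>0$. Let $z=x+\ii t\ep^2$ and $\eta=\alpha\ep^2$. Then $m\to m_\psi$ in probability, where $\psi=\psi_\alpha(x,t)$ is the unique solution in $(0,\pi)$ of
\begin{equation}\label{eq_angle}
t=Vb(x)\cos\psi+\frac{\alpha\tr\sB}{\pi\rho(x)}\cot\psi .
\end{equation}
\end{lem}

\begin{proof}
By Lemma \ref{lem_local}, the estimates of Lemma \ref{lem_cavity} apply, and $\dist(m,\mathcal C_x)$ is below any fixed positive number with high probability. All variables below have polynomially bounded moments, so the exceptional events do not affect expectations. Put $\sJ_1=\sJ\otimes\sigma_1$ and $\sJ_3=\sJ\otimes\sigma_3$. Define $\Phi=\Phi_1-\Phi_2$ by
\[
\Phi_1(m)=\ii\tr\Big[m\Big(\alpha I\otimes\sigma_3-\frac t{2w_0}\sE\otimes\sigma_1\Big)\Big],\qquad
\Phi_2(m)=\frac{\upsilon^2Vx}4\tr(m\sJ_3m\sJ_1).
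\]

\textbf{Step 1. An exact identity.} Since $\GG=\LL^{-1}$, we have $\tr(\GG[\LL,\sigma_2])=0$. Only the diagonal blocks \eqref{eq_Ai} fail to commute with $\sigma_2$. Computing their commutators gives
\[
\frac{\ii}n\sum_i\tr\big[g_i(\eta I\otimes\sigma_3-\chi_i\Im w\,\sE\otimes\sigma_1)\big]=\frac{\Re w}n\sum_i\kappa_i\tr(g_i\sJ_1).
\]
As $w=w_0+\ii t\ep^2/(2w_0)+\OO(\ep^4)$, it follows that
\begin{equation}\label{eq_ward}
\Phi_1(m)=\frac{w_0}{n\ep^2}\sum_i\kappa_i\tr(g_i\sJ_1)+\Op(n^{-c}).
\end{equation}

\textbf{Step 2. Changing one label.} Fix $i$. Replace $\ell_i$ by $(0,1,0,1)$ in $H_1$ and $H_2$, and replace $(\chi_i,\kappa_i)$ by $(1,0)$. We mark the resulting quantities with a tilde. They are independent of $\ell_i$, and $\GG^{(i)}$ is unchanged.

Let $h$ be the $i$-th column of $H_k$. Its nonlinear remainder has entries $F_{ij}(e^{\beta r_ir_jS_{ij}}-1-\beta r_ir_jS_{ij})$, and the replacement changes these by $\Op(\ep/n)$. Expanding $f_{ij}$, we see that $(h-\tilde h)/\ep$ is a test vector with weight $\varphi/\ep+\Op(n^{-c})$, where
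\[
\varphi=\diag\big(-\upsilon|a_{ki}|^2+\beta a_{ki}\cdot a_{kj}\big)_j .
\]
By \eqref{eq_bil} and \eqref{eq_norms}, up to $\Op(\ep n^{-c})$ the matrix $\mathbf h_i^\top\GG^{(i)}\mathbf h_i-\tilde{\mathbf h}_i^\top\GG^{(i)}\tilde{\mathbf h}_i$ is diagonal in the sensor index, with entries
\[
\frac{c_{kn}\beta}n\sum_j\varphi_{jj}\big((H_k-\vartheta)\GG_{kk}+\GG_{kk}(H_k-\vartheta)\big)_{jj}.
\]
Use \eqref{eq_row}, its analogue from $\GG\LL=I$, and \eqref{eq_self}. They show that, for every $j$, the last factor equals $\Lambda_k+\Op(n^{-c})$, where
\[
\Lambda_k=2+w_0(m_{12}+m_{21})-2\vartheta m_{kk}.
\]
Since the $a_{kj}$ are independent and centered, $n^{-1}\tr\varphi=-\upsilon|a_{ki}|^2+\Op(\ep n^{-1/2})$. The entry $H_k(i,i)$ changes by $\Op(n^{-1/2})$. Therefore \eqref{eq_schur} gives
\[
g_i^{-1}-\tilde g_i^{-1}=-w_0\kappa_i\sJ_3+C_i+\Op(\ep n^{-c}),
\]
where $C_i=-w_0(\chi_i-1)\sE\otimes I+\diag\big(\upsilon\beta c_{kn}|a_{ki}|^2\Lambda_k\big)_k$. Consequently
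\begin{equation}\label{eq_dg}
g_i-\tilde g_i=m(w_0\kappa_i\sJ_3-C_i)m+\Op(\ep n^{-c}).
\end{equation}
Next compare the second formula in \eqref{eq_schur} for $\GG$ and $\tilde\GG$. By \eqref{eq_vec}, the outer factors are $\Op(\eta^{-1/2})$ and change by $\Op(\ep\eta^{-1/2})$. The middle factor changes by $\Op(\ep)$. The ranks are bounded, so
\begin{equation}\label{eq_dm}
\|m-\tilde m\|\prec\ep/(n\eta)\le\ep n^{-c}.
\end{equation}

\textbf{Step 3. Averaging.} Suppose $m=m_\psi$. Then $m$ and $C_i$ are symmetric in the sensor index, and their entries are polynomials in $\Gamma_\psi$. Hence $(mC_im)_{12}=(mC_im)_{21}$ and $\tr(mC_im\sJ_1)=0$. For bounded $m$ it follows that
\begin{equation}\label{eq_cancel}
|\tr(mC_im\sJ_1)|\le C\dist(m,\mathcal C_x)\big(|\chi_i-1|+|a_{1i}|^2+|a_{2i}|^2\big).
\end{equation}
By independence and $\E\kappa_i=0$, we have $\E[\kappa_i\tr(\tilde g_i\sJ_1)\overline{\Phi(\tilde m)}]=0$. Subtract this and use \eqref{eq_dg}--\eqref{eq_cancel} to get
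\begin{align*}
\E\big[\kappa_i\tr(g_i\sJ_1)\overline{\Phi(m)}\big]
&=w_0\,\E\big[\kappa_i^2\tr(m\sJ_3m\sJ_1)\overline{\Phi(m)}\big]+\oo(\ep^2)\\
&=w_0\,\E[\kappa_i^2]\;\E\big[\tr(m\sJ_3m\sJ_1)\overline{\Phi(m)}\big]+\oo(\ep^2).
\end{align*}
In the second line we replaced $m$ by $\tilde m$, factored the expectation, and changed back. With \eqref{eq_kappa} and \eqref{eq_ward}, this yields $\E[\Phi_1\overline\Phi]=\E[\Phi_2\overline\Phi]+\oo(1)$. That is, $\E|\Phi(m)|^2\to0$.

\textbf{Step 4. The zero of $\Phi$.} We have $\tr(\sB\sJ\sB\sJ)=-2\det\sB$ and $\tr(\Gamma_\psi\sigma_3\Gamma_\psi\sigma_1)=4\cos\psi\sin\psi$. The terms of $\tr(m_\psi\sJ_3m_\psi\sJ_1)$ that contain $\sA$ vanish, so this trace equals $8\det\sB\cos\psi\sin\psi$. By \eqref{eq_B},
\[
\Phi(m_\psi)=2\pi\rho(x)\sin\psi\,\big(t-Vb(x)\cos\psi\big)-2\alpha\tr\sB\cos\psi .
\]
This is nonzero at $0$ and $\pi$. In between it vanishes exactly when \eqref{eq_angle} holds. The right side of \eqref{eq_angle} decreases strictly from $+\infty$ to $-\infty$, so $\Phi$ has exactly one zero on $\mathcal C_x$. Since $\dist(m,\mathcal C_x)$ and $\Phi(m)$ tend to zero in probability, $m$ converges to that zero.
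\end{proof}

\subsection{The smallest singular value}

We return to the exact matrix $L$. Fix a compact set $\mathcal I\subset\mathcal B$ and $t\ge0$, and let $z=x+\ii t\ep^2$ with $x\in\mathcal I$. By Lemma \ref{lem_kernel} and \eqref{eq_scales}, with high probability $L-L^\circ$ is a matrix of rank at most a constant $j_0$ plus a matrix of norm at most $\eta_*$. With singular values in increasing order,
\begin{equation}\label{eq_interlace}
\sv_{j-j_0}(L^\circ)-\eta_*\le\sv_j(L)\le\sv_{j+j_0}(L^\circ)+\eta_* .
\end{equation}
Both matrices have norm at most $Cn$. By Lemma \ref{lem_local} and \eqref{eq_count}, with high probability, for all $x\in\mathcal I$,
\begin{equation}\label{eq_countL}
\#\{j:\sv_j(L)\le\eta\}\le Cn\eta\qquad\text{for all }\eta\ge\eta_* .
\end{equation}

\begin{lem}\label{lem_smin}
There are a constant $C$ and an event $\mathcal G$, not depending on $x$, such that $\PP(\mathcal G)\to1$ and, for large $n$,
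\[
\sup_{x\in\mathcal I}\PP\big(\mathcal G\cap\{0<\sv_1(L)<n^{-C}\}\big)\le n^{-4}.
\]
\end{lem}

\begin{proof}
Of $P$ and $Q$ we use only that they equal $I+\oo(1)$ and depend on the data through the degrees. So we may exchange the two sensor blocks and assume $c_1<1$. Let $\mathcal G$ be the event on which the following hold: the bounds of Lemma \ref{lem_kernel} and those stated before it, with a small fixed exponent in $\prec$; the bound \eqref{eq_countL}; and $\|S_k\|\le C$ and $S_1\succeq cI$. Put
\[
R=\Wh_1-zP\Wh_2^{-1}Q .
\]
When $L$ is invertible, $G=R^{-1}$ is the upper left block of $L^{-1}$, and $\|L^{-1}\|\le C(1+\|G\|)$ on $\mathcal G$. We call a quantity \emph{tame} if its size is at most $n^C$. We must show that $G$ is tame. Below, $e_j$ denotes a coordinate vector of $\R^n$.

\textbf{Step 1. Almost constant vectors.} We claim that on $\mathcal G$, outside an event of probability $e^{-cn}$,
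\begin{equation}\label{eq_sparse}
|R\xi|\ge c|\xi|\quad\text{and}\quad|R^\top\xi|\ge c|\xi|
\end{equation}
for all $\xi\in\mathbb C^n$ that are constant outside a set of at most $n/\log^2n$ coordinates. We use a net argument, as for compressible vectors in \cite{RV1}.

Let $\Pi_0$ be the orthogonal projection onto $\mathcal V^\perp$. Here $\mathcal V$, $\Delta$ and $Z$ refer to the first sensor. Since $\mathbf 1\in\mathcal V$, Lemma \ref{lem_kernel} shows that $\Pi_0\Delta^{-1}R$ and $\Pi_0\Delta^{-1}R^\top$ are both within $\oo(1)$ of
\[
R_0=\Pi_0\big(\beta Z^\top Z/p_1+\vartheta-x\Wh_2^{-1}\big).
\]
This matrix is real, so it suffices to bound $|R_0\xi|$ from below for real unit $\xi$. The matrix $Z$ is independent of $\Pi_0$ and $\Wh_2$. Given these and $Z\xi$, the projection of $Z^\top Z\xi$ onto $\mathcal V^\perp\cap\xi^\perp$ is a centered Gaussian vector with covariance $|Z\xi|^2I$, in dimension $n-\OO(1)$. Also $|Z\xi|^2\ge p_1/2$ except with probability $e^{-cn}$. By Anderson's inequality, $\PP(|R_0\xi|\le c)\le e^{-cn}$ for small $c$. For any fixed mesh, the unit vectors in question have a net of size $e^{\oo(n)}$. Since $\|R_0\|\le C$ on $\mathcal G$, a union bound proves \eqref{eq_sparse}.

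\textbf{Step 2. Perturbations that preserve the degrees.} For four distinct indices $i,i',j,j'$, put
\[
\xi=e_i-e_{i'},\qquad \xi'=e_j-e_{j'},\qquad \Xi=\xi\xi'^\top+\xi'\xi^\top .
\]
The matrix $\Xi$ has zero diagonal and zero row sums. So adding $s\Xi$ to $\Wh_1$ leaves $P$ and $Q$ unchanged, and turns $R$ into $R+s\Xi$.

Condition on the labels and on the second sensor. Since $p_1'>n$, the off-diagonal entries of $S_1$ have a joint density proportional to $(\det S_1)^{(p_1'-n-1)/2}$ \cite[Theorem 5.1.3]{Mu}. Hence those of $\Wh_1$ have a density
\[
\varrho\ \propto\ (\det S_1)^{(p_1'-n-1)/2}\prod_{l<l'}\Wh_1(l,l')^{-1}.
\]
On $\mathcal G$, adding $s\Xi$ with $0\le s\le n^{-2}$ changes eight entries of $S_1$ by $\OO(n^{-2})$. So it changes $\varrho$ by a factor $1+\OO(1/n)$.

Let $\mathcal N$ be the set of values of $\Wh_1$ for which $\mathcal G$ holds, $\det R\ne0$, and the polynomial $s\mapsto\det(R+s\Xi)$ has a complex root with $|s|\le n^{-12}$. The polynomial has degree at most two. So every line with direction $\Xi$ meets $\mathcal N$ in a set of parameters of measure at most $4n^{-12}$. Therefore
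\[
\int_{\mathcal N}\varrho\le2n^2\int\!\!\int_0^{n^{-2}}\mathbf 1_{\mathcal N}(W-s\Xi)\,\dd s\,\varrho(W)\,\dd W\le8n^{-10}.
\]
Write $G_{\xi\xi'}=\xi^\top G\xi'$. Then
\[
\frac{\det(R+s\Xi)}{\det R}=1+s\,(G_{\xi\xi'}+G_{\xi'\xi})+s^2\,(G_{\xi\xi'}G_{\xi'\xi}-G_{\xi\xi}G_{\xi'\xi'}).
\]
We take a union bound over the four indices. On $\mathcal G\cap\{\det R\neq0\}$, outside an event of probability $8n^{-6}$, for all such $\xi,\xi'$,
\begin{equation}\label{eq_tame}
G_{\xi\xi'}+G_{\xi'\xi}\quad\text{and}\quad G_{\xi\xi'}G_{\xi'\xi}-G_{\xi\xi}G_{\xi'\xi'}\quad\text{are tame}.
\end{equation}

\textbf{Step 3. A deterministic conclusion.} By \eqref{eq_countL}, at most $n_0=Cn\eta_*$ singular values of $G$ exceed $n$. Consider
\[
\Sigma_{ij}=(e_i-e_1)^\top(G+G^\top)(e_j-e_2),\qquad i,j\ge3 .
\]
All but $2n_0$ singular values of $\Sigma$ are tame. Its off-diagonal entries are tame by \eqref{eq_tame}. Hence its diagonal entries are tame on a set $\mathcal J$ that omits at most $2n_0+2$ of the $n$ indices. It follows that $G+G^\top$ is tame as a bilinear form on zero-sum vectors supported in $\mathcal J$.

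In particular, $G_{\xi\xi}$ and $G_{\xi'\xi'}$ are tame when the four indices lie in $\mathcal J$. By \eqref{eq_tame}, $G_{\xi\xi'}$ and $G_{\xi'\xi}$ then have a tame sum and a tame product, so both are tame. Fix distinct $i',j'\in\mathcal J$. Let $\Pi$ be the orthogonal projection onto zero-sum vectors supported in $\mathcal J\setminus\{i',j'\}$. On this index set, the matrix
\[
G'_{ij}=(e_i-e_{i'})^\top G(e_j-e_{j'})
\]
has tame off-diagonal entries, so $G'-G'^\top$ is tame. Since $\Pi G'\Pi=\Pi G\Pi$, both the antisymmetric and the symmetric part of $\Pi G\Pi$ are tame.

Vectors in the range of $I-\Pi$ are constant outside $2n_0+4$ coordinates, so \eqref{eq_sparse} applies to them. The identity $R(I-\Pi)G\Pi=\Pi-R\Pi G\Pi$ now shows that $G\Pi$ is tame. Finally, $G(I-\Pi)R=I-G\Pi R$ and the bound for $R^\top$ show that $G(I-\Pi)$ is tame.
\end{proof}

\subsection{Proof of Theorem \ref{thm_law}}

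Define
\[
U(z)=\frac1n\log|\det L|,\qquad U_\eta(z)=\frac1{2n}\log\det(L^*L+\eta^2),
\]
and let $U^\circ_\eta$ be $U_\eta$ with $L^\circ$ in place of $L$. Fix $t>0$ and a continuous function $\phi$ with compact support $\mathcal I\subset\mathcal B$. Put
\[
\mathcal F(U)=\ep^{-2}\int\phi(x)\big[U(x+\ii t\ep^2)-U(x)\big]\dd x .
\]

\textbf{Step 1. The regularized potential.} Let $\eta=\alpha\ep^2$ and $z=x+\ii y$. Then $\partial_yU^\circ_\eta=n^{-1}\Re\tr(X\partial_yL^\circ)$, and $\partial_yL^\circ$ is block diagonal with blocks $-\ii(\chi_i\sE+\kappa_i\sJ)/(2w)$. By Lemma \ref{lem_local}, with high probability this derivative is bounded uniformly for $x\in\mathcal I$ and $0\le y\le t\ep^2$. The part of $m_\psi$ that corresponds to $X$ is $\sA+\ii\sB\cos\psi$. So at $y=s\ep^2$, by Lemma \ref{lem_angle} and \eqref{eq_B}, the derivative converges in probability to $\pi\rho(x)\cos\psi_\alpha(x,s)$. By dominated convergence, in probability,
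\begin{equation}\label{eq_reg}
\mathcal F(U^\circ_\eta)\longrightarrow\pi\int\phi(x)\rho(x)\int_0^t\cos\psi_\alpha(x,s)\,\dd s\,\dd x .
\end{equation}
For $s>0$, equation \eqref{eq_angle} shows that, as $\alpha\to0$,
\[
\cos\psi_\alpha(x,s)\longrightarrow\min\Big\{1,\frac s{Vb(x)}\Big\}=\PP\big(Vb(x)|\mathsf U|<s\big).
\]
When $V=0$, the minimum is read as $1$.

\textbf{Step 2. Removing the regularization.} We work on either of the lines $y=0$ and $y=t\ep^2$. By \eqref{eq_interlace} and the counting bounds \eqref{eq_count} and \eqref{eq_countL}, with high probability
\[
|U_\eta-U^\circ_\eta|\le C\eta_*\log n=\oo(\ep^2).
\]
By \eqref{eq_countL}, at most $Cn\eta_*$ singular values of $L$ are below $\eta_*$, and the $j$-th of the others is at least $j/(Cn)$. Since $\int_0^\infty\log(1+\eta^2/s^2)\,\dd s=\pi\eta$,
\begin{equation}\label{eq_defect}
0\le U_\eta-U\le C\eta+C\eta_*\log\big(2+1/\sv_1(L)\big).
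\end{equation}

On $\mathcal G$ we have $\sv_1(L)\ge|\det L|(Cn)^{-2n}$ and $|\lambda_j|\le Cn^2$. By \eqref{eq_det}, the logarithm in \eqref{eq_defect} then has norm at most $Cn\log n$ in $L^2(\mathcal I)$. Also $\det L$ vanishes for only finitely many $x$. By Lemma \ref{lem_smin}, Fubini's theorem and Markov's inequality, with probability tending to one the set $\{x\in\mathcal I:\sv_1(L)<n^{-C}\}$ has measure at most $n^{-3}$. By the Cauchy--Schwarz inequality, the integral of the logarithm over $\mathcal I$ is then $\OO(\log n)$.

Thus $|\mathcal F(U)-\mathcal F(U^\circ_\eta)|\le C\alpha+\oo(1)$ with probability tending to one, where $C$ does not depend on $\alpha$. Let $n\to\infty$ and then $\alpha\to0$ in \eqref{eq_reg}. We obtain, in probability,
\begin{equation}\label{eq_limit}
\mathcal F(U)\longrightarrow\pi\,\E\big[\phi(\mathsf X)\,(t-Vb(\mathsf X)|\mathsf U|)_+\big].
\end{equation}

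\textbf{Step 3. From the potential to the eigenvalues.} Write $\lambda_j=x_j+\ii\ep^2y_j$. Let $\hat\phi(x,y)$, $y\ge0$, be the Poisson extension of $\phi$, which is uniformly continuous. By \eqref{eq_det},
\[
\mathcal F(U)=\frac\pi n\sum_j\int_0^t\operatorname{sgn}(s-y_j)\,\hat\phi\big(x_j,\ep^2|s-y_j|\big)\,\dd s .
\]
Replacing $|s-y_j|$ by $|y_j|$ in $\hat\phi$ costs $\oo(1)$. The spectrum is symmetric under conjugation, so we may then replace $\operatorname{sgn}(s-y_j)$ by $\mathbf 1(|y_j|<s)$. For the terms that remain, $\hat\phi(x_j,\ep^2|y_j|)=\phi(x_j)+\oo(1)$. Hence
\[
\mathcal F(U)=\frac\pi n\sum_j\phi(x_j)\,(t-|y_j|)_++\oo(1).
\]
Every compactly supported continuous function on $\mathcal B\times\R$ that is even in $y$ is a uniform limit of linear combinations of the functions $\phi(x)(t-|y|)_+$. Both measures in the theorem are even in $y$. So \eqref{eq_limit} gives vague convergence on $\mathcal B\times\R$, in probability. The limit has mass one on this open set, so the convergence is weak on $\R^2$. \qed

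\subsection{Proof of Theorem \ref{thm_lower}}

For real $\gamma_j$ we have $|\lambda_j-\gamma_j|\ge|\Im\lambda_j|$, with equality at $\gamma_j=\Re\lambda_j$. The left side of \eqref{eq_lower} is therefore the proportion of indices with $|y_j|>t$. Since $V>0$ and $b>0$ on $\mathcal B$, the variable $Vb(\mathsf X)\mathsf U$ has no atoms. By Theorem \ref{thm_law}, the proportion converges to $\PP(Vb(\mathsf X)|\mathsf U|>t)$, which is the right side of \eqref{eq_lower}. This limit equals one at $t=0$ and is continuous in $t$, which gives the last two assertions. \qed

\begin{thebibliography}{99}

\bibitem{AB} Y.~Ameur and S.-S. Byun. Almost-Hermitian random matrices and bandlimited point processes. arXiv:2101.03832.

\bibitem{BC} C.~Bordenave and D.~Chafa\"{\i}. Around the circular law. \emph{Probability Surveys}, 9:1--89, 2012.

\bibitem{DJ} X.~Ding and H.~C. Ji. Local laws for multiplication of random matrices. arXiv:2010.16083.

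\bibitem{DSW} X.~Ding, C.~Shen, and H.-T. Wu. Generalized robust adaptive-bandwidth multi-view manifold learning in high dimensions with noise. arXiv:2602.10530.

\bibitem{DW1} X.~Ding and H.-T. Wu. On the spectral property of kernel-based sensor fusion algorithms of high dimensional data. \emph{IEEE Transactions on Information Theory}, 67(1):640--670, 2021.

\bibitem{DW} X.~Ding and H.-T. Wu. How do kernel-based sensor fusion algorithms behave under high dimensional noise? arXiv:2111.10940.

\bibitem{Ef} K.~B. Efetov. Directed quantum chaos. \emph{Physical Review Letters}, 79:491--494, 1997.

\bibitem{EK} N.~El~Karoui. The spectrum of kernel random matrices. \emph{The Annals of Statistics}, 38(1):1--50, 2010.

\bibitem{EY} L.~Erd\H{o}s and H.-T. Yau. \emph{A Dynamical Approach to Random Matrix Theory}. American Mathematical Society, 2017.

\bibitem{FKS} Y.~V. Fyodorov, B.~A. Khoruzhenko, and H.-J. Sommers. Almost-Hermitian random matrices: eigenvalue density in the complex plane. \emph{Physics Letters A}, 226:46--52, 1997.

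\bibitem{Gi} V.~L. Girko. Circular law. \emph{Theory of Probability and Its Applications}, 29(4):694--706, 1985.

\bibitem{HH} B.~C. Hall and C.-W. Ho. The Brown measure of the sum of a self-adjoint element and an imaginary multiple of a semicircular element. arXiv:2006.07168.

\bibitem{Ji} H.~C. Ji. Regularity properties of free multiplicative convolution on the positive line. \emph{International Mathematics Research Notices}, rnaa152, 2020. arXiv:1903.02326.

\bibitem{LT} R.~R. Lederman and R.~Talmon. Learning the geometry of common latent variables using alternating-diffusion. \emph{Applied and Computational Harmonic Analysis}, 44(3):509--536, 2018.

\bibitem{MWL} T.~Michaeli, W.~Wang, and K.~Livescu. Nonparametric canonical correlation analysis. In \emph{Proceedings of the 33rd International Conference on Machine Learning}, pages 1967--1976, 2016.

\bibitem{MS} J.~A. Mingo and R.~Speicher. \emph{Free Probability and Random Matrices}. Springer, 2017.

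\bibitem{Mu} R.~J. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.

\bibitem{RV1} M.~Rudelson and R.~Vershynin. The Littlewood--Offord problem and invertibility of random matrices. \emph{Advances in Mathematics}, 218(2):600--633, 2008.

\bibitem{RV2} M.~Rudelson and R.~Vershynin. Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electronic Communications in Probability}, 18, no.~82, 2013.

\end{thebibliography}
\end{document}
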